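# On the Generalised Marčenko-Pastur Problem for Arbitrarily Coupled Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $F=(XY^\top+YX^\top)/2T$, built from $T$ independent copies of a pair $(x,y)$ of real vectors in dimension $N\sim qT$. Each vector has IID standardised entries with finite fourth moment, and $\mathbb E[xy^\top]=cI$ with $|c|<1$. The joint law is otherwise arbitrary. We show that the cubic equation of Bouchaud and Potters holds if and only if the overlap $x\cdot y/N$ concentrates. Otherwise both outer edges of the spectrum move outwards, by at least a constant times the variance of the overlap. In the other direction, the spectrum obtained for $y=\pm x$, with an independent sign, dominates every limiting spectrum in convex order and asymptotically bounds the extreme eigenvalues. For $c=0$ this worst case amounts to halving $T$, and the cubic law excludes eigenvalues beyond its outer edges exactly when $q\le 10/9$.

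---

The Marčenko-Pastur law [1] describes the sample covariance matrix of an $N$-dimensional series of pure noise observed $T$ times, when $N,T\to\infty$ and $N/T\to q\in(0,\infty)$. Bouchaud and Potters [2] extended it to two series $x^t,y^t$ with correlation $c$. Writing the series as the columns of $X$ and $Y$, they considered
$$F=\frac1{2T}\left(XY^\top+YX^\top\right).\tag{1}$$
Put $a=(1+c)/2$ and $b=(1-c)/2$. They found that the limiting Stieltjes transform is the functional inverse of
$$\mathfrak z(m)=\frac1m+\frac a{1-qam}-\frac b{1+qbm},\tag{2}$$
and therefore solves a cubic equation. We call the corresponding measure $\mu_{c,q}$ the cubic law. The case $c=0$ is proposed in [2] as a null hypothesis for cross-correlations.

The law of each series and the value of $c$ do not determine the joint law. The cubic law was proved in [3] when the pairs $(x_i^t,y_i^t)$ are independent (see [4] for differences of Wishart matrices, and [5] for independent series with a population covariance). But two series are also uncorrelated if, say, they move together on some days and against each other on others. How far can the spectrum then be from the cubic law?

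To make the question precise, fix $|c|<1$ and two real distributions with mean zero, variance one and finite fourth moment. A *coupling* is, for each $N$, a law for $(x,y)\in\mathbb R^N\times\mathbb R^N$ such that $x$ has IID entries from the first distribution, $y$ has IID entries from the second, and $\mathbb E[xy^\top]=cI$. The samples $(x^t,y^t)$ are independent copies of $(x,y)$. These are the hypotheses of all our theorems. Our examples have Gaussian marginals.

Changing one sample changes $F$ by a matrix of rank at most four, so the empirical eigenvalue distribution concentrates around its mean. After passing to a subsequence, we may assume that it converges in probability to a deterministic law $\mu$, and that
$$\operatorname{Var}(x\cdot y/N)\to\sigma^2 .$$
The support of $\mu$ is compact by fact (c) below. We write $\lambda(\mu)$ for its upper edge and $g(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. Statements about lower edges follow by changing $y$ into $-y$.

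The answer involves a second law $\mu^*_{c,q}$, with inverse Stieltjes transform
$$\mathfrak z_*(m)=\frac1m+\frac a{1-qm}-\frac b{1+qm}.\tag{3}$$
It is the limit for $y=\xi x$, where $\xi$ is an independent sign of mean $c$. Let $\lambda_+$ and $\lambda_+^*$ be the upper edges of $\mu_{c,q}$ and $\mu^*_{c,q}$. We will prove that every coupling satisfies
$$\lambda_++\kappa\sigma^2\le\lambda(\mu),\qquad \lambda_{\max}(F)\le\lambda_+^*+o_P(1),\tag{4}$$
with $\kappa=\kappa(c,q)>0$, and that $\mu^*_{c,q}$ maximises every convex function of the spectrum. Both $\lambda_+$ and $\lambda_+^*$ are attained, and the power of $\sigma$ is optimal.

The usual extensions of [1] to dependent coordinates assume that quadratic forms of a sample concentrate [6, 7, 8], or that the sample is a finite Gaussian mixture [9]. Neither is available here, since $x^\top By/N$ can fluctuate at order one. For arbitrarily dependent sub-Gaussian vectors, the operator norm error of the cross-covariance is bounded up to constants in [10]. We are after the exact extremal laws and constants.

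We use four standard facts. The first three also hold for $y$.

- **(a)** For a deterministic vector $e$ and matrix $B$, we have $\mathbb E|e\cdot x|^4\le C|e|^4$ and $\operatorname{Var}(x^\top Bx)\le C\operatorname{Tr}BB^*$.
- **(b)** The variables $(|x|^2-N)^2/N$ are uniformly integrable. Hence $\mathbb P\big(\big||x|^2/N-1\big|>\delta\big)=o(1/N)$ for each $\delta>0$.
- **(c)** $\|X\|/\sqrt T\to1+\sqrt q$ in probability [11].
- **(d)** Consider a sum of terms $\gamma\,ww^\top/T$, where the $w$ are independent copies of $x$. Suppose the weights take finitely many real values $\gamma_j$, each $(\pi_j+o(1))T$ times, with $\pi_j>0$. The limiting inverse Stieltjes transform is then $1/m+\sum_j\pi_j\gamma_j/(1-q\gamma_jm)$ [1]. If $\gamma_{\max}>0$, this function has a unique critical point on $(0,1/(q\gamma_{\max}))$. That point is a minimum, and the minimal value is the upper edge. To its left, the function inverts the Stieltjes transform [12].

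In particular $\lambda_+=\mathfrak z(m_+)$ for a minimiser $m_+\in(0,1/(qa))$, and $\lambda_+^*=\min_{0<m<1/q}\mathfrak z_*(m)$.

Write $\tau=N^{-1}\operatorname{Tr}$, $u=(x+y)/2$ and $v=(x-y)/2$. Then
$$F=\sum_tP_t,\qquad P_t=W_tJW_t^\top,\qquad W_t=T^{-1/2}(u^t,v^t),\qquad J=\operatorname{diag}(1,-1),\tag{5}$$
with $\mathbb E uu^\top=aI$ and $\mathbb Evv^\top=bI$. Two combinations of quadratic forms do not see the coupling. If $B=B^\top$ is bounded and independent of $(x,y)$, fact (a) gives
$$\begin{aligned}u^\top Bu+v^\top Bv&=\tfrac12(x^\top Bx+y^\top By)=\operatorname{Tr}B+o_P(N),\\ u^\top Bv&=\tfrac14(x^\top Bx-y^\top By)=o_P(N).\end{aligned}\tag{6}$$

*We begin with the lower bound.* The cubic equation turns out to survive as an inequality. Let $W=W_1$ and $F_\circ=F-P_1$. Let $\nu_N^+$ and $\nu_N^-$ be the spectral measures of $u^1/\sqrt N$ and $v^1/\sqrt N$ with respect to $F_\circ$. Along a further subsequence, they converge jointly in law to random measures $\nu^\pm$. By (6),
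$$\nu^++\nu^-=\mu,\qquad \mathbb E\nu^+=a\mu .$$
The mass $h=\nu^+(\mathbb R)\in[0,1]$ is the limit in law of $(1+x\cdot y/N)/2$. Thus $\mathbb Eh=a$ and $\operatorname{Var}h=\sigma^2/4$. Set
$$\alpha(z)=q\int\frac{d\nu^+(\lambda)}{z-\lambda},\qquad\beta(z)=q\int\frac{d\nu^-(\lambda)}{z-\lambda}.$$

For $\operatorname{Im}z=\eta>0$, let $G=(z-F)^{-1}$ and $G_\circ=(z-F_\circ)^{-1}$. The resolvent identity gives
$$\begin{gathered}D:=(J-W^\top G_\circ W)^{-1}=J+JW^\top GWJ,\\ P_1G=WDW^\top G_\circ,\qquad G-G_\circ=G_\circ WDW^\top G_\circ .\end{gathered}\tag{7}$$
Hence $\|D\|\le1+\|W\|^2/\eta$. By (6), $D$ converges in law to $\operatorname{diag}\big(\frac1{1-\alpha},\frac{-1}{1+\beta}\big)$. Since $I=zG-\sum_tP_tG$, every deterministic $B$ satisfies
$$\tau(B)=z\,\mathbb E\tau(GB)-\frac TN\,\mathbb E\operatorname{Tr}\big[DW^\top G_\circ BW\big].\tag{8}$$
For bounded $B$ and fixed $\eta$, the last trace is $O(1+\|W\|^4)$, and is uniformly integrable by (b). Taking $B=I$ and passing to the limit, we find
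$$zg(z)-1=\frac1q\,\mathbb E\left[\frac\alpha{1-\alpha}-\frac\beta{1+\beta}\right].\tag{9}$$

We need (9) on the real axis. The function $\alpha/(1-\alpha)$ is the Stieltjes transform of a random positive measure of mass at most $q$. For $\operatorname{Re}z>\lambda(\mu)$ we have $\operatorname{Re}\beta\ge0$. So by (9), $\mathbb E[\alpha/(1-\alpha)]$ extends analytically to this half-plane, with real values on $(\lambda(\mu),\infty)$. The random measure therefore has almost surely no mass on that interval. A solution of $\alpha(z)=1$ would be an atom, and $\alpha(\infty)=0$. It follows that $\alpha<1$ on the whole interval.

Fix $z_0>\lambda(\mu)$ and choose $z_1\in(\lambda(\mu),z_0)$. Then
$$|\alpha(z_0+i\eta)|\le\alpha(z_0)\le\max_{\lambda\in\operatorname{supp}\mu}\frac{z_1-\lambda}{z_0-\lambda}<1 .$$
The limit of $D$ is thus bounded uniformly in $\eta$, and (9) holds at $z_0$.

Put $m=g(z_0)$ and $s=qm$. We have $\alpha(z_0)=sp$ and $\beta(z_0)=s(1-p)$ for a random $p\in[0,1]$ of mean $a$. In particular $m<1/(qa)$. Equation (9) becomes
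$$z_0=\frac1m+\mathbb E\Phi(p),\qquad\Phi(p)=\frac p{1-sp}-\frac{1-p}{1+s(1-p)}.\tag{10}$$
Although they have opposite signs, both terms of $\Phi$ are convex, and $\Phi''\ge2s$. Since $\mathfrak z(m)=1/m+\Phi(a)$,
$$\Gamma:=z_0-\mathfrak z(m)\ge s\operatorname{Var}p\ge0.\tag{11}$$
This already gives $\lambda(\mu)\ge\lambda_+$.

It remains to compare $p$, which is an overlap weighted by the resolvent, with the plain overlap $h$. For unit vectors $e,e'$, the Efron-Stein inequality gives
$$\operatorname{Var}(e^\top Ge')\le T\,\mathbb E|e^\top(G-G_\circ)e'|^2 .$$
The event $\|W\|^2\le2q$ contributes $O(1/T)$, by (7) and (a). Its complement contributes $o(1)$, by (b) and $\|G-G_\circ\|\le2/\eta$. So the variance tends to zero uniformly in $e,e'$. The same holds for $G_\circ$. By uniform approximation with linear combinations of resolvents, it holds for $\chi(F_\circ)$ whenever $\chi$ is continuous and constant outside a compact set.

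Choose such a $\chi$, strictly positive and equal to $1/(z_0-\lambda)$ on $\operatorname{supp}\mu$. Let $M=\mathbb E\chi(F_\circ)$. Both $M$ and $M^{-1}$ are bounded, and $\tau(M)\to m$. Conditioning on $W$, we get
$$W^\top\big(\chi(F_\circ)-M\big)BW=o_P(1)\tag{12}$$
for every bounded deterministic $B$.

Now take $B=M^{-1}$ and $z=z_0+i\eta$ in (8). By (6), the squared Frobenius norm of $W^\top(G_\circ-\chi(F_\circ))$ tends to
$$q\int\big|(z-\lambda)^{-1}-\chi(\lambda)\big|^2d\mu=O(\eta^2).$$
With (12), this gives $W^\top G_\circ M^{-1}W=W^\top W+O(\eta)+o_P(1)$. Similarly, as $G-G_\circ$ has rank at most two, $\mathbb E\tau(GM^{-1})=1+O(\eta)+o(1)$. Letting $N\to\infty$ and then $\eta\to0$,
$$\ell:=\lim\tau(M^{-1})=z_0-\mathbb E\left[\frac h{1-sp}-\frac{1-h}{1+s(1-p)}\right].$$
We substitute (10), and use $\mathbb E(p-h)=0$ and $\frac1{1-sp}+\frac1{1+s(1-p)}=2+s\Phi(p)$. The result is
$$m\ell-1=ms\,\mathbb E\big[(p-h)(\Phi(p)-\Phi(a))\big].\tag{13}$$

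Let $d=\operatorname{ess\,sup}|p-h|$. By (12), $m(p-h)$ is the limit in law of $u^\top(M-m)u/N$. By (6), applied to $|M-m|$, this quantity has modulus at most $\tau|M-m|+o_P(1)$. Cauchy-Schwarz gives
$$(\tau|M-m|)^2\le\tau(M)\,\tau\big((M-m)^2M^{-1}\big)\to m^2(m\ell-1).$$
Hence $d^2\le m\ell-1$. The remainder $\Phi(p)-\Phi(a)-\Phi'(a)(p-a)$ is nonnegative with mean $\Gamma$, so (11) and (13) yield
$$d\le ms\,\mathbb E|\Phi(p)-\Phi(a)|\le ms\big(\Phi'(a)\sqrt{\Gamma/s}+\Gamma\big),\qquad\frac\sigma2\le\sqrt{\Gamma/s}+d.\tag{14}$$

If $\lambda(\mu)\ge\lambda_++1$, the lower bound in (4) holds for any $\kappa\le1$, since $\sigma\le1$. Otherwise take $z_0<\lambda_++1$. Then $\mathfrak z(m)\le\lambda_++1$, which confines $m$ to a compact subset of $(0,1/(qa))$ depending only on $c$ and $q$. Also $\Gamma\le z_0-\lambda_+\le1$. So (14) gives $\sigma^2\le C(c,q)(z_0-\lambda_+)$. Letting $z_0\downarrow\lambda(\mu)$, we obtain our first result.

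**Theorem 1.** *There is $\kappa=\kappa(c,q)>0$ such that $\lambda(\mu)\ge\lambda_++\kappa\sigma^2$ for every coupling. Moreover, $\mathfrak z(g(z))\le z$ for all $z>\lambda(\mu)$.*

Expanding (9) at infinity also shows that $\mu$ has mean $c$ and variance
$$\frac q2\,(1+c^2+\sigma^2).\tag{15}$$
For $\sigma=0$ this is the value found in [2].

*We next look for the worst coupling.* We replace the samples one at a time, in the manner of Lindeberg, and show that each replacement has a sign. Fix $\lambda_0\in\mathbb R$ and $\eta>0$. Let $f$ be the convex function with $f(\lambda_0)=0$ and
$$f'(\lambda)=\arctan\frac{\lambda-\lambda_0}\eta=\int_\eta^\infty\operatorname{Re}\frac{1}{\lambda-\lambda_0-it}\,dt .$$
For symmetric matrices $A$ and $P$, put
$$\Delta_A(P)=\operatorname{Tr}f(A+P)-\operatorname{Tr}f(A)=\int_0^1\operatorname{Tr}[f'(A+tP)P]\,dt .$$
The resolvent identity shows that $f'$ is $1/\eta$-Lipschitz in operator norm. With $\|\cdot\|_1$ the trace norm, we therefore have
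$$|\Delta_A(P)-\Delta_A(P')|\le\frac\pi2\|P-P'\|_1,\qquad|\Delta_A(P)-\Delta_{A'}(P)|\le\frac{\|A-A'\|\,\|P\|_1}\eta.\tag{16}$$

Let $A=\sum_k\omega_k\Pi_k$ be deterministic, with spectral projections $\Pi_k$ of rank $n_k$, and let $P=(uu^\top-vv^\top)/T$. Suppose first that $|\Pi_kx|^2=|\Pi_ky|^2=n_k$ for every $k$. Then $y=Ox$ for an orthogonal matrix $O$ that commutes with $A$. The matrices $B_\pm=(I\pm O)/2$ satisfy $\sum_\pm B_\pm B_\pm^\top=I$, $B_+x=u$ and $B_-x=v$. This gives the key identity
$$A+P=B_+A_+B_+^\top+B_-A_-B_-^\top,\qquad A_\pm=A\pm xx^\top/T.\tag{17}$$

If $\psi$ is a unit eigenvector of $A+P$, its eigenvalue is the mean of a probability measure, namely the sum of the spectral measures of $B_\pm^\top\psi$ with respect to $A_\pm$. Applying convexity and summing over $\psi$ gives Jensen's trace inequality [13]:
$$\Delta_A(P)\le\sum_\pm\operatorname{Tr}B_\pm\big(f(A_\pm)-f(A)\big)B_\pm^\top .$$

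Let $e_k=\Pi_kx/\sqrt{n_k}$. The span of the $e_k$ is invariant under $A_\pm$, which acts on it by the matrix $\omega_k\delta_{jk}\pm\sqrt{n_jn_k}/T$. On the orthogonal complement, $A_\pm=A$. Hence
$$f(A_\pm)-f(A)=\sum_{j,k}d^\pm_{jk}\,e_je_k^\top,$$
with coefficients that do not depend on $x$ or $y$. Since $B_\pm$ preserves each eigenspace of $A$, only the diagonal terms contribute to the trace:
$$\Delta_A(P)\le\sum_k\frac{d^+_{kk}|\Pi_ku|^2+d^-_{kk}|\Pi_kv|^2}{n_k},\qquad\sum_kd^\pm_{kk}=\Delta_A(\pm xx^\top/T).\tag{18}$$
This upper bound is *linear* in $uu^\top$ and $vv^\top$, whose means do not depend on the coupling. Its coefficients satisfy
$$|d^\pm_{kk}|\le\frac\pi2\,|(A_\pm-\omega_k)e_k|=\frac{\pi\sqrt{Nn_k}}{2T}.$$

Now let $(x,y)$ be any coupling, and suppose that $A$ has a bounded number of distinct eigenvalues. Rescale each $\Pi_kx$ and $\Pi_ky$ to length $\sqrt{n_k}$, choosing any direction if the projection vanishes. Denote the resulting objects by tildes. By (a),
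$$\mathbb E|\Pi_k(x-\tilde x)|^2\le\operatorname{Var}(|\Pi_kx|^2)/n_k\le C,$$
and likewise for $y$. It follows that $P$ and $xx^\top/T$ change by $O(N^{-1/2})$ in expected trace norm, and that
$$\mathbb E|\Pi_k\tilde u|^2/n_k=a+O(n_k^{-1/2}),\qquad\mathbb E|\Pi_k\tilde v|^2/n_k=b+O(n_k^{-1/2}).$$
Taking expectations in (18), with $\xi$ an independent sign of mean $c$, we obtain
$$\mathbb E\Delta_A(P)\le\mathbb E\Delta_A(\xi xx^\top/T)+o(1).\tag{19}$$
For each fixed $L$, this holds uniformly over all $A$ with $\|A\|\le L$. Indeed, rounding the eigenvalues of $A$ to a grid of mesh $\delta$ costs $O(\delta)$ by (16), and we let $\delta\to0$ after $N\to\infty$.

Apply (19) conditionally on
$$A_t=\frac1T\sum_{j<t}\xi_jx^j(x^j)^\top+\sum_{j>t}P_j,$$
which is independent of sample $t$. By (c), all the $A_t$ have norm at most a fixed $L$ with probability $1-o(1)$. When $\|A_t\|>L$, the conditional expectations are still $O(1)$ by (16). Summing over $t$ gives
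$$\mathbb E\tau f(F)\le\mathbb E\tau f(F^*)+o(1),\qquad F^*=\frac1T\sum_t\xi_tx^t(x^t)^\top .$$
The function $f$ is nonnegative and grows linearly, and $\mathbb E\tau((F^*)^2)$ is bounded. Fatou's lemma and (d) therefore give $\int f\,d\mu\le\int f\,d\mu^*_{c,q}$. Letting $\eta\to0$,
$$\int|\lambda-\lambda_0|\,d(\mu^*_{c,q}-\mu)(\lambda)\ge0\qquad\text{for every }\lambda_0 .$$
As the two means agree, this is the convex order. The integral of the left side over $\lambda_0$ is the difference of the two variances, which by (15) equals $q(1-c^2-\sigma^2)/2$. This proves our second result.

**Theorem 2.** *For every coupling and every convex $f:\mathbb R\to\mathbb R$,*
$$\int f\,d\mu\le\int f\,d\mu^*_{c,q}.$$
*Moreover, $\mu=\mu^*_{c,q}$ if and only if $\sigma^2=1-c^2$.*

*We now turn to the largest eigenvalue*, which the limiting density does not control. We use the barrier method of [14, 15], with the regularity shifts of [8]. The barrier is a matrix here, and the resulting bound has the form of Lehner's formula [16].

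Let $\theta\in[a,1]$ be such that $\max_t|u^t|^2/N\le\theta+o_P(1)$. By (b), $\theta=1$ is always allowed. Put $h_t=\min(|u^t|^2/N,\theta)$, fix $0<m<1/(q\theta)$, and define
$$R=\mathbb E\left[\frac{u^1(u^1)^\top}{1-qmh_1}-\frac{v^1(v^1)^\top}{1+qm(1-h_1)}\right].$$
We claim that, for every $\epsilon>0$ and with probability tending to one,
$$z_N-F\succ0,\qquad\tau\big((z_N-F)^{-1}\big)\le m+\epsilon,\qquad\text{where }z_N=\frac1m+\lambda_{\max}(R)+\epsilon.\tag{20}$$

To prove this, fix a small $\delta>0$. Truncate and centre the entries of $x$ and $y$ at a fixed level, chosen so that the discarded parts have variance at most $\delta^2$. Tildes now denote truncated objects. Applying (c) to the discarded parts shows that $\|F-\tilde F\|$ and $\max_t\|W_t-\tilde W_t\|$ are at most $C\delta$ with probability tending to one, where $C$ does not depend on $\delta$. By (b), $W_t^\top W_t=q\operatorname{diag}(h_t,1-h_t)+o_P(1)$ uniformly in $t$. So, with probability tending to one,
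$$m\tilde W_t^\top\tilde W_t+\delta I\preceq S_t:=qm\operatorname{diag}(h_t,1-h_t)+C'\delta I\quad\text{for all }t.\tag{21}$$
For small $\delta$, the entry $(S_t)_{11}$ stays below $1$ and $D_t=(J-S_t)^{-1}$ is bounded. By Cauchy-Schwarz, the matrix $\tilde R=T\,\mathbb E[\tilde W_1D_1\tilde W_1^\top]$ satisfies $\|\tilde R-R\|\le C\delta$.

Start from $G_0=mI$. Given $G_{t-1}\succ0$, let $\rho_t\ge0$ be the least number for which
$$H_t=\big(G_{t-1}^{-1}+\tilde R/T+\rho_tI\big)^{-1}$$
is positive definite with $\tau(H_t^2)\le1/\delta$. Equality holds whenever $\rho_t>0$. If $\tilde W_t^\top H_t\tilde W_t\preceq S_t$, set $G_t=(H_t^{-1}-\tilde P_t)^{-1}$, which is positive definite because $(S_t)_{11}<1$. Otherwise stop, and set all later $H$'s to zero. In either case $H_t$ depends only on the samples before $t$.

Convexity of the matrix inverse gives
$$G_{t-1}\succeq H_t+H_t(\tilde R/T+\rho_tI)H_t .$$
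For $0\preceq S\preceq S_t$, the diagonal entries of $J-S$ have opposite signs, so $J-S$ is invertible. Differentiating along the segment from $S$ to $S_t$ shows that $(J-S)^{-1}\preceq D_t$. At each successful step, the Woodbury formula therefore yields
$$G_t\preceq G_{t-1}+Z_t-\rho_tH_t^2,\qquad Z_t=H_t\big(\tilde W_tD_t\tilde W_t^\top-\tilde R/T\big)H_t.\tag{22}$$
The $Z_t$ are martingale differences. Put $\Sigma_t=\sum_{j\le t}Z_j$. If step $t$ is reached, then $H_t\preceq mI+\Sigma_{t-1}+CH_t^2/T$. On the event (21), stopping at step $t$ thus requires
$$\|\tilde W_t^\top\Sigma_{t-1}\tilde W_t\|+C\|H_t\tilde W_t\|^2/T>\delta.\tag{23}$$

Let $w,w'$ be columns of $\tilde W_t$. For $j<t$, the variables $w^\top Z_jw'$ remain martingale differences after conditioning on sample $t$. The truncated vectors satisfy $\mathbb E|e\cdot\tilde x|^8\le C_\delta|e|^8$, and likewise for $\tilde y$. Diagonalising $H_j$ and using Minkowski's inequality gives, for $j\le t$,
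$$\big\||H_jw|^2\big\|_{L^4}\le C_\delta\operatorname{Tr}(H_j^2)/T=O(1).$$
Integrating first over sample $j$ and then over sample $t$, we find $\|w^\top Z_jw'\|_{L^4}=O(1/T)$ for $j<t$. Burkholder's inequality gives $\|w^\top\Sigma_{t-1}w'\|_{L^4}=O(T^{-1/2})$. Hence (23) has probability $O(T^{-2})$, and with probability tending to one the process never stops.

Finally, $\|\tau(Z_j)\|_{L^2}=O(1/N)$, so $\tau(\Sigma_T)=o_P(1)$. Summing the traces in (22) gives
$$\tau(G_T)+\delta^{-1}\sum_t\rho_t\le m+o_P(1).$$
In particular $\sum_t\rho_t\le C\delta$ with probability tending to one. Since $G_T^{-1}=(1/m+\sum_t\rho_t)I+\tilde R-\tilde F$, we have $z_N-F\succeq G_T^{-1}$ once $\delta$ is small enough. This proves (20).

We bound $R$ in two ways. With $\theta=1$, we use only $0\le h_1\le1$. For any allowed $\theta$, we use that the two coefficients in $R$ are Lipschitz in $h_1$, together with Cauchy-Schwarz and (a). This gives respectively
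$$\frac1m+\lambda_{\max}(R)\le\mathfrak z_*(m),\qquad\frac1m+\lambda_{\max}(R)\le\mathfrak z(m)+C_m\sigma+o(1).\tag{24}$$
The first bound completes the proof of (4).

If $\sigma=0$, the second bound and (20) give $g(\mathfrak z(m))\le m$ for all small $m$. Theorem 1 gives the reverse inequality, since $\mathfrak z$ is strictly decreasing near zero. So $g$ inverts $\mathfrak z$, and $\mu=\mu_{c,q}$. Combining this with Theorem 1, we obtain the exact range of validity of the cubic equation.

**Theorem 3.** *For every coupling, $\lambda_{\max}(F)\le\lambda_+^*+o_P(1)$. The following are equivalent: $\mu=\mu_{c,q}$; $\lambda(\mu)=\lambda_+$; $\sigma=0$.*

Does the cubic law also force $\lambda_{\max}(F)\to\lambda_+$? The choice $\theta=1$ lets $m$ approach $m_+$ in (24) exactly when $m_+\le1/q$. Now
$$\mathfrak z'(1/q)=q\,(q_c-q),\qquad q_c:=\frac{a^2}{b^2}+\frac{b^2}{(1+b)^2},$$
so this condition reads $q\le q_c$. For $q>q_c$, letting $m\uparrow1/q$ gives only the bound $\mathfrak z(1/q)$, which exceeds $\lambda_+$.

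This larger value does occur. Let $y=x$ with probability $N^{-1/2}$. Otherwise, let the pairs $(x_i,y_i)$ be IID Gaussian, with the correlation $c+o(1)$ that makes $\mathbb E[xy^\top]=cI$. Then $\sigma=0$. Let $F_0$ be the contribution of the ordinary samples. The matrix $F-F_0$ is positive semidefinite of rank $o_P(N)$, so the spectrum of $F_0$ also tends to $\mu_{c,q}$.

With probability tending to one there is an exceptional sample $x$, and it is independent of $F_0$. Take $\lambda_+<z<\mathfrak z(1/q)$, so that $g(z)>1/q$, and put $\chi(\lambda)=1/(z-\min(\lambda,\lambda_+))$. If $\lambda_{\max}(F)<z$, then $z-F_0-xx^\top/T\succ0$, and hence
$$1>x^\top(z-F_0)^{-1}x/T\ge x^\top\chi(F_0)x/T .$$
The right side tends to $qg(z)>1$, so this event has vanishing probability. Together with (20) and (24), where we take $\theta=a$ for the last assertion, this proves the following.

**Theorem 4.** *Suppose that $\sigma=0$. All limits below are in probability.*

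*(i) If $q\le q_c$, then $\lambda_{\max}(F)\to\lambda_+$.*

*(ii) If $q>q_c$, then $\lambda_{\max}(F)\le q+\frac ab-\frac b{1+b}+o_P(1)$. This bound exceeds $\lambda_+$, and is attained by a coupling with Gaussian marginals.*

*(iii) For any $q$, if $\max_t x^t\cdot y^t/N\le c+o_P(1)$, then $\lambda_{\max}(F)\to\lambda_+$.*

The uncorrelated case $c=0$ is the one relevant for testing, and there the results are explicit. The upper edge of $\mu_{0,q}$ is [2]
$$\Lambda(q)=\left(\frac{2q^2+10q-1+(1+4q)^{3/2}}8\right)^{1/2}.$$

1. Comparing (2) and (3) shows that $\mu^*_{0,q}=\mu_{0,2q}$. The worst dependence costs exactly half of the samples. For $\epsilon>0$, the test that rejects when $\|F\|>\Lambda(2q)+\epsilon$ has vanishing size under every uncorrelated coupling. With any fixed threshold below $\Lambda(2q)$, the size tends to one for $y=\xi x$.

2. Every edge in between occurs. Take $y=\xi Qx$, where $\xi$ is a fair sign and $Q$ is a diagonal sign matrix with $\tau(Q)\to\sigma\in[0,1)$. Then $F$ is block diagonal, and by (d)
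$$\mu=\tfrac{1+\sigma}2\,\mu_{0,q(1+\sigma)}+\tfrac{1-\sigma}2\,\mu_{0,q(1-\sigma)},\qquad\lambda(\mu)=\Lambda\big(q(1+\sigma)\big).$$
At $\sigma=0$ the cubic law holds although $x^\top Qy/N$ does not concentrate. This parallels Adamczak's two-block example for a single series [17, 7].

3. The exponent in Theorem 1 is optimal. Let each sample be jointly Gaussian, with correlation $c\pm\sigma$ chosen by a fair coin. By (d), the inverse transform is the average of (2) at $c+\sigma$ and $c-\sigma$. Evaluating it at $m_+$ gives $\lambda(\mu)\le\lambda_++O(\sigma^2)$. This works for every $|c|<1$.

4. For $q<q_c$, (24) gives $\lambda(\mu)\le\lambda_++C\sigma$, and item 2 attains this order. Items 2 and 3 have the same limiting overlap distribution, but different edges for small $\sigma>0$. Once the overlap fluctuates, its distribution no longer determines the spectrum.

5. The threshold in Theorem 4 is $q_c=10/9$. Above it, the density can be exactly the cubic law while the largest eigenvalue tends to $q+2/3>\Lambda(q)$.

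The lower bound needs both real entries and independent samples. For a circular complex Gaussian $x$, take $y=(c\pm i\sqrt{1-c^2})x$ with a fair sign. Then $\mathbb E[xy^\dagger]=cI$, but the Hermitian version of (1) equals $cXX^\dagger/T$, which vanishes at $c=0$. For real Gaussian data and even $T$, the same collapse occurs with $Y=X(cI\pm\sqrt{1-c^2}\,\Omega)$, where $\Omega$ is antisymmetric and orthogonal.

The thresholds above also assume that each series has identity covariance. It is stated in [2] that, for $c=0$, the spectrum of $\sqrt{\mathbf C}F\sqrt{\mathbf C}$ does not depend on the population covariance $\mathbf C$ when $\tau(\mathbf C)=1$. This is true of the second moment. But the fourth moment of the free product with $\mu_{0,q}$ is $q^3/8+q^2\tau(\mathbf C^2)/2$, so the null law does depend on $\mathbf C$.

In conclusion, for real independent samples with IID marginals and four moments, the cubic equation of [2] holds exactly when one observable number, the overlap, concentrates. Among all couplings with a given correlation, the cubic law has the innermost outer edges, and the law for $y=\pm x$ is the largest in convex order. We have not proved that the cubic law is also the smallest in convex order, and we leave this question open.

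## References

[1] V. A. Marčenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. Matematicheskii Sbornik, 114(4):507–536, 1967.

[2] J.-P. Bouchaud and M. Potters. On a generalisation of the Marčenko-Pastur problem. arXiv:2009.07113, 2020.

[3] M. Bhattacharjee, A. Bose and A. Dey. Joint convergence of sample cross-covariance matrices. arXiv:2103.11946, 2021.

[4] S. Kumar and S. Sai Charan. Spectral statistics for the difference of two Wishart matrices. arXiv:2011.07362, 2020.

[5] J. Hazarika and D. Paul. LSD of the commutator of two data matrices. arXiv:2503.00014, 2025.

[6] Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. Statistica Sinica, 18:425–442, 2008.

[7] P. Yaskov. The necessary and sufficient conditions in the Marchenko-Pastur theorem. arXiv:1511.02711, 2015. (Lemma 3.2 there uses a Jensen gap, as we do in (11), to show that the norm of a single series must concentrate.)

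[8] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. arXiv:1509.02231, 2015.

[9] F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. arXiv:1510.03463, 2015.

[10] J. Chen and D. Sanz-Alonso. Concentration inequalities for sample cross-covariances. arXiv:2605.16733, 2026.

[11] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probability Theory and Related Fields, 78:509–521, 1988.

[12] J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. Journal of Multivariate Analysis, 54:295–309, 1995.

[13] F. Hansen and G. K. Pedersen. Jensen's operator inequality. Bulletin of the London Mathematical Society, 35:553–564, 2003.

[14] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Journal on Computing, 41:1704–1721, 2012.

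[15] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Annals of Probability, 41:3081–3111, 2013.

[16] F. Lehner. Computing norms of free operators with matrix coefficients. American Journal of Mathematics, 121:453–486, 1999.

[17] R. Adamczak. On the Marchenko-Pastur and circular laws for some classes of random matrices with dependent entries. Electronic Journal of Probability, 16, 2011.
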